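\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Cb}{\overline{\mathcal{C}}}
\title{The Lifetime of Memory without Synaptic Learning\\ in Sparse Networks of Binary Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Noisy binary neurons joined by fixed, identical, excitatory synapses can hold a novel pattern if each bit has its own densely connected module, a mechanism known as Cluster Reverberation. We ask how long the best wiring can hold it. The network has $N$ neurons, with a bounded number of neurons per bit and of inputs per neuron, and the pattern is imposed once, unencoded. We prove that the answer is set by how much the total activity varies between patterns. If all levels of activity must be handled, the lifetime is bounded independently of $N$, and at low temperature fully connected modules are optimal up to a constant factor in the exponent. For unbiased random patterns the lifetime is at most $\exp[O(\sqrt N)]$. For every $\varepsilon>0$ and every temperature, we construct directed excitatory networks that keep a mean overlap of $1-\varepsilon$ with such patterns for $\exp(N^{1/2-\varepsilon})$ steps. If the coding level is uniform in a window of width $N^{-\alpha}$ around one half, the optimal exponent is $\min\{\alpha,1/2\}$. With inhibition, every pattern can be kept for $\exp(N^{1-\varepsilon})$ steps. The constructions hold for large $N$, allow unbounded out-degrees, and depend on $\varepsilon$ and on the temperature.
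\end{abstract}

\section*{Author summary}

A memory held only in the activity of neurons is under constant attack from noise. Engineers meet the same problem with error-correcting codes, but a stimulus does not arrive encoded, and the usual codes rely on negation, which excitatory neurons cannot perform. One might conclude that an excitatory network with a few neurons per bit must soon forget anything new. We show, in a standard simple model, that this is true if the network has to cope with both sparse and dense stimuli, however it is wired. It is false if the stimuli are random and all have nearly the same overall activity. A suitably designed network can then encode what it is shown and repair it for a time that grows very rapidly with its size. We find the exponent that governs this time, and show how much more is gained by allowing inhibition.

\section*{Introduction}

\subsection*{Must an instant memory be a short one?}

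In the theory of Associative Memory, a pattern becomes an attractor because the synapses have been adapted to it \cite{Amari,Hopfield}. Johnson, Marro and Torres \cite{JMT} asked how a network could retain a pattern for which there has been no time to adapt. They took noisy binary neurons with equal positive weights, presented each bit of a random pattern to a group of $n$ neurons for one time step, and found that the pattern persists if the groups are sufficiently modular. They called the mechanism Cluster Reverberation (CR). Their energy estimate gives an isolated module a lifetime of about $\exp(\omega n\langle k\rangle/4T)$, where $\omega$ is the weight, $\langle k\rangle$ the mean degree and $T$ the temperature. They also argued that, for a strong stimulus, it is best to disconnect the modules altogether.

This lifetime does not grow with the size of the network, since each bit fends for itself. Is that the price of storing novel information at once, or the price of using only excitation, or just a feature of one architecture?

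Work on robust memories leaves the question open. Taylor \cite{Taylor} and Kuznetsov \cite{Kuznetsov} built reliable memories from noisy gates with constant redundancy, and expander graphs give exponentially long lifetimes \cite{CV}. Hopfield networks can have very many robust states \cite{HT,FST}, even $e^{cN}$ of them \cite{CF}. These memories must be started at or near a codeword, however, and those of constant rate use parity gates or inhibition. Goldfeld, Bresler and Polyanskiy \cite{GBP} studied how much information the dynamics of lattice ferromagnets retains, mainly with the initial state chosen by an encoder. For random initial states at positive temperature, lasting memory has been reported in simulations of spin glasses \cite{Bernaschi}, whose couplings have both signs.

\subsection*{What excitation can and cannot do}

We keep the neurons and the task of Ref.~\cite{JMT}, with a strong stimulus, and optimize over the wiring. Let $\Delta$ measure the spread, from one random pattern to another, of the number of active bits. For sparse excitatory networks with a bounded number of neurons per bit, we show that the best lifetime $\tau$ obeys
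\begin{equation}
\ln\tau\approx N/\Delta .
\label{eq_law}
\end{equation}
The upper bound holds up to a constant factor, and the lower bound up to a factor $N^{\varepsilon}$ for any $\varepsilon>0$. When any activity level can occur, $\Delta$ is of order $N$, and no wiring improves on the scaling of CR. For unbiased random patterns $\Delta$ is of order $\sqrt N$, and disconnected modules are very far from optimal. With inhibition, the dependence on $\Delta$ disappears.

The upper bound comes from running the network on an increasing chain of patterns. The static form of this idea, that a monotone encoder cannot have large minimum distance, is known from the study of monotone codes \cite{BKS,GMOR}, and counting pivotal bits is familiar from percolation \cite{Russo}. We add an inequality for the rate at which neighbouring trajectories merge, which holds on every graph.

The lower bound needs a code whose encoder and decoder are both monotone and local. Our checks are random ORs of ANDs, after Ben-Or and Linial \cite{BL} and Talagrand \cite{Talagrand}, and they are consulted rather as one consults a Bloom filter \cite{Bloom}. That a fixed total activity can stand in for negation goes back to Berkowitz \cite{Berkowitz}. We stack the checks as in Spielman's cascade \cite{Spielman}, analyse them by expansion \cite{SS}, and restore signals by sparse majority votes \cite{vN,Pippenger}. To our knowledge, neither Eq.~(\ref{eq_law}) nor an excitatory memory of this kind has been obtained before.

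\section*{Results}

\subsection*{The network and the task}

There are $N=nM$ neurons, with activities $s_i=\pm1$, divided into $M\ge2$ groups of $n$. Neuron $i$ belongs to group $\mu(i)$. The neurons are updated in parallel and independently, according to
\begin{equation}
\Prob\big(s_i(t+1)=\pm1\,\big|\,s(t)\big)=\frac12\left[1\pm\tanh\frac{h_i(t)}{T}\right],
\qquad h_i=\omega\sum_j\hat a_{ij}s_j ,
\label{eq_P}
\end{equation}
with $\omega,T>0$. There are no thresholds and no self-connections. The network is \textit{excitatory} if $\hat a_{ij}\in\{0,1\}$, and \textit{signed} if $\hat a_{ij}\in\{-1,0,1\}$. The matrix need not be symmetric. We write $N\langle k\rangle$ for the number of synapses.

The stimulus sets $s_i(0)=\xi_{\mu(i)}$ for every neuron, where $\xi\in\{\pm1\}^M$ is the pattern. There is no further input. To draw a pattern, we choose a \textit{coding level} $p$ uniformly from the interval of width $w\in[0,1]$ centred on $1/2$, and then let each $\xi_\mu$ be $+1$ independently with probability $p$. Thus $w=0$ gives unbiased patterns, while $w=1$ makes every number of active bits equally likely. We measure the spread of that number by
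$$
\Delta=\max\{wM,\ \sqrt M/3\}.
$$
Recall is measured by the overlap
$$
m_{stim}(t)=\frac1N\sum_i\xi_{\mu(i)}s_i(t).
$$
The \textit{lifetime} $\tau$ is the first time at which $\E\,m_{stim}(t)<3/4$, the mean being over pattern and noise.

\subsection*{Excitatory networks must forget}

\begin{theorem}\label{th_upper}
For any excitatory network, any $w\in[0,1]$ and any $t\ge1$, let
$$
\Phi(t)=\frac{2\omega N\langle k\rangle}{T\,\Delta\,\ln(1+t)} .
$$
Then the mutual information, in bits, and the overlap satisfy
$$
I\big(\xi;s(t)\,\big|\,p\big)\le M\,\Phi(t),
\qquad
\E\,m_{stim}(t)\le\frac w2+\Phi(t).
$$
In particular,
\begin{equation}
\ln\tau\le\frac{8\omega\langle k\rangle}{T}\,\frac N\Delta .
\label{eq_tau}
\end{equation}
\end{theorem}

The term $w/2$ is the overlap obtainable from knowing $p$ alone. The bound on information shows that the pattern cannot survive in some hidden form either. The same proof covers arbitrary non-negative weights, thresholds and self-connections, with the total synaptic weight in place of $\omega N\langle k\rangle$.

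For $w=1$, Eq.~(\ref{eq_tau}) reads $\ln\tau\le8\omega n\langle k\rangle/T$. It therefore limits any network that is to retain every pattern. In the other direction, disconnected cliques of $n\ge4$ neurons have
\begin{equation}
\ln\tau\ge\frac{\omega n\langle k\rangle}{10T}\qquad\text{for }T\le\omega/10
\label{eq_clique}
\end{equation}
(see Analysis: Chains of patterns). So the exponent that Ref.~\cite{JMT} estimated for a single module is, up to an absolute constant, a ceiling for all excitatory networks that accept arbitrary patterns.

\subsection*{Long memory from excitation alone}

For unbiased patterns, Eq.~(\ref{eq_tau}) only gives $\ln\tau=O(\sqrt N)$ at fixed $n$, $\langle k\rangle$ and $T$. Our main result is that nearly all of this room can be used.

\begin{theorem}\label{th_exc}
Fix $\omega,T>0$ and $0<\varepsilon<\alpha\le1/2$. There are constants $n$ and $K$ such that, for all large $M$ and every $w\le M^{-\alpha}$, some excitatory network of $N=nM$ neurons, each with at most $K$ presynaptic neighbours, satisfies
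$$
\E\,m_{stim}(t)\ge1-\varepsilon\qquad\text{for all }\ 0\le t\le\exp(N^{\alpha-\varepsilon}).
$$
\end{theorem}

Let $\tau^*$ be the largest lifetime of an excitatory network with given $n$, $K$ and $M$, for $w=M^{-\alpha}$. Theorems \ref{th_upper} and \ref{th_exc} together give, for every $\alpha>0$ and every $T>0$,
$$
\sup_{n,K}\ \limsup_{M\to\infty}\ \frac{\ln\ln\tau^*}{\ln N}=\min\Big\{\alpha,\frac12\Big\}.
$$
For unbiased patterns the value is $1/2$.

The network is a hierarchy of reverberating modules. Level $0$ holds the pattern. Each further level holds $R$ times fewer bits than the one below, in modules $R/2$ times larger, so the total size is proportional to $M$. A bit on one level records whether any of certain sets of $b$ bits on the level below was fully active. Consider a set whose members, other than $j$, are all active. If $j$ was active too, the corresponding record is certainly on. If it was not, the record is on only about half of the time. By counting such sets with their record on, $j$ can recover its value, and this count only increases with the activity of other neurons.

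The cost is that each level amplifies any imbalance between active and silent bits by a factor of order $b$. An initial imbalance $M^{-\alpha}$ thus permits about $\alpha\ln M/\ln b$ levels. We can take $b=R^{1+o(1)}$, so the top modules have nearly $M^\alpha$ neurons each. They last for a time exponential in that number, and keep repairing everything below them.

\subsection*{What inhibition adds}

\begin{theorem}\label{th_inh}
Fix $\omega,T>0$ and $0<\varepsilon<1$. There are constants $n$ and $K$ such that, for all large $M$, some signed network of $N=nM$ neurons, each with at most $K$ presynaptic neighbours, satisfies
$$
\E\,[m_{stim}(t)\,|\,\xi]\ge1-\varepsilon\qquad\text{for every $\xi$ and all }\ 0\le t\le\exp(N^{1-\varepsilon}).
$$
\end{theorem}

The architecture is the same, with parity checks as the records. No signed network of bounded mean degree lasts longer than $\exp[O(N)]$ (see Analysis: Chains of patterns). The optimal exponents of $N$ in $\ln\tau$ are therefore as follows.
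\begin{center}
\begin{tabular}{l|cc}
 & every pattern & unbiased random patterns\\ \hline
excitatory & $0$ & $1/2$\\
signed & $1$ & $1$
\end{tabular}
\end{center}

\section*{Discussion}

In this model, neither fixed synapses nor a novel stimulus forces a memory to be short. What does so is the combination of pure excitation with stimuli of widely varying activity. An excitatory network preserves the order between nested stimuli, so the traces of successive additions to a pattern must occupy disjoint sets of neurons. The more such additions it has to tell apart, the fewer neurons each can claim. This suggests a role for mechanisms that normalize activity before it reaches a memory circuit: in the range we study, narrowing the spread of activity by a power of $N$ raises the optimal $\ln\tau$ by the same power.

Theorem \ref{th_upper} applies to networks of any size, including the modular, small-world and spatially embedded networks of binary neurons in Ref.~\cite{JMT}. Theorems \ref{th_exc} and \ref{th_inh} are asymptotic existence results, and we do not propose their networks as models of real tissue. The constants are very large, and some neurons have a number of postsynaptic targets that grows with $N$. The excitatory wiring is tuned to the temperature and to the coding level $1/2$. The signed wiring lets a neuron make synapses of both signs. We do not know whether Theorem \ref{th_exc} holds with symmetric synapses, that is, for a ferromagnet quenched from a random state, nor whether $N^{1/2-\varepsilon}$ can be improved to a constant times $\sqrt N$.

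\section*{Analysis}

\subsection*{Chains of patterns}

\begin{proof}[Proof of Theorem \ref{th_upper}]
Let $P_i(s)$ be the firing probability in Eq.~(\ref{eq_P}). Realize the dynamics by setting $s_i(t+1)=+1$ when an independent uniform number in $[0,1]$ is at most $P_i(s(t))$. For fixed values of these numbers, which we call the noise, $s(t)$ is an increasing function of $\xi$. If neuron $i$ has $k_i$ inputs, $P_i$ ranges over an interval of length $\tanh(\omega k_i/T)$. Since $1-\tanh y\ge e^{-2y}$ for $y\ge0$,
\begin{equation}
\prod_i\big[1-\tanh(\omega k_i/T)\big]\ge e^{-A},\qquad A=2\omega N\langle k\rangle/T .
\label{eq_A}
\end{equation}

Order the groups uniformly at random. For $0\le a\le M$, let $s^a(t)$ be the trajectory started from the pattern in which the first $a$ groups are active. Use the same noise for all of them, so that $s^0(t)\le\dots\le s^M(t)$. Let $S(t)$ be the number of indices $a$ with $s^a(t)\ne s^{a-1}(t)$. Trajectories that have met stay together. We claim that
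\begin{equation}
\E S(t)\le A/\ln(1+t).
\label{eq_S}
\end{equation}

Given the states at time $t$, trajectories $a-1$ and $a$ agree at time $t+1$ with probability
$$
\kappa_a=\prod_i(1-d_{ia}),\qquad d_{ia}=P_i(s^a(t))-P_i(s^{a-1}(t))\ge0 .
$$
The sum $\sum_a d_{ia}$ telescopes, so
$$
\prod_a(1-d_{ia})\ge1-\sum_a d_{ia}\ge1-\tanh(\omega k_i/T).
$$
Hence $\prod_a\kappa_a\ge e^{-A}$. Pairs that have already met have $\kappa_a=1$. By the inequality of arithmetic and geometric means, the sum of $\kappa_a$ over the other $S$ pairs is at least $Se^{-A/S}$. This function of $S$, taken to be $0$ at $S=0$, is convex. Jensen's inequality gives
$$
\E S(t+1)\le\E S(t)\,\big[1-e^{-A/\E S(t)}\big].
$$
If $A=0$, or once $\E S$ vanishes, there is nothing left to prove. Otherwise put $y_t=A/\E S(t)$. Then
$$
y_{t+1}\ge y_t+\frac{y_t}{e^{y_t}-1}\ge y_t+e^{-y_t},
$$
so $e^{y_{t+1}}\ge e^{y_t}+1$. Since $e^{y_0}\ge1$, Eq.~(\ref{eq_S}) follows.

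Now draw $\xi$ as in the task. Call $\mu$ \textit{pivotal} if changing $\xi_\mu$, with the noise and the other bits fixed, changes $s(t)$. Let $\varpi_a$ be the probability that exactly $a-1$ out of $M-1$ given bits are active. In the $a$th link of the chain, the group that changes is uniform, and so is the set of $a-1$ other active groups. Therefore
$$
\frac1M\sum_\mu\Prob(\mu\text{ pivotal})=\sum_{a=1}^M\varpi_a\,\Prob\big(s^a(t)\ne s^{a-1}(t)\big).
$$
The binomial probability $\binom{M-1}{a-1}p^{a-1}(1-p)^{M-a}$ integrates to $1/M$ over $p\in[0,1]$, so $\varpi_a\le1/(wM)$ for $w>0$. It is also at most $\sqrt{\pi/[8(M-1)p(1-p)]}$, by the usual Fourier bound, which gives $\varpi_a\le3/\sqrt M$ for $w\le1/2$. For $w>1/2$ we have $\Delta=wM$. Thus $\varpi_a\le1/\Delta$ in every case, and
\begin{equation}
\frac1M\sum_\mu\Prob(\mu\text{ pivotal})\le\Phi(t).
\label{eq_piv}
\end{equation}

Given $p$, the bits and the noise are independent. The chain rule then gives
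$$
I(\xi;s(t)\,|\,p)\le\sum_\mu I\big(\xi_\mu;s(t)\,\big|\,p,\ \text{noise},\ \text{other bits}\big)\le\sum_\mu\Prob(\mu\text{ pivotal}).
$$
Under the same conditioning, $\xi_\mu-(2p-1)$ has mean zero and mean absolute value at most $1$. The conditional mean of $[\xi_\mu-(2p-1)]s_i(t)$ is therefore zero if $\mu$ is not pivotal, and at most $1$ if it is. As $\E|2p-1|=w/2$, Eq.~(\ref{eq_piv}) bounds the overlap too. In particular $\tau$ is finite. If $\tau\ge2$, then $\Phi(\tau-1)\ge1/4$, which is Eq.~(\ref{eq_tau}).
\end{proof}

To check Eq.~(\ref{eq_clique}), suppose that at most $n/4$ neurons of a clique are wrong. At the next step each neuron errs with probability at most $u=e^{-\omega(n-2)/T}$, and more than $n/4$ do so with probability at most $2^nu^{n/4}$. Hence $\E\,m_{stim}(t)\ge1-2u-2t\,2^nu^{n/4}$. Put $y=\omega n(n-1)/T$. For $n\ge4$ and $T\le\omega/10$ we have $y\ge120$, $u\le e^{-20}$ and $2^nu^{n/4}\le e^{y/40-y/6}$. The overlap thus exceeds $3/4$ for $t\le e^{y/10}$.

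In a signed network, neuron $i$ can be regarded as ignoring its inputs and tossing a fair coin with probability $1-\tanh(\omega k_i/T)$. By Eq.~(\ref{eq_A}), all neurons do so together with probability at least $e^{-A}$ at each step. After that the mean overlap is zero by symmetry. So $\E\,m_{stim}(t)\le(1-e^{-A})^t$, and $\tau\le\exp[O(N)]$ when $\langle k\rangle$ is bounded.

\subsection*{From neurons to gates}

We prove Theorems \ref{th_exc} and \ref{th_inh} together. From here on we write $1$ and $0$ for active and silent. We identify a binary vector with its set of ones, call the fraction of ones its \textit{density}, and write $\dist$ for the fraction of coordinates in which two vectors differ.

A \textit{circuit} is a directed graph of \textit{gates}, each assigned to one of the $M$ groups. A gate either has an odd number of inputs or is a \textit{source}, with none. In a \textit{signed} circuit, some wires negate the value they carry. The circuit runs with noise level $q$ if the following conditions hold.
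\begin{enumerate}
\item[(N1)] At time $0$ each gate holds the bit of its group, flipped with probability at most $q$. The flips are independent of one another and of the pattern.
\item[(N2)] Gates are updated in parallel and independently. Sources take fair random values. A gate with $d$ inputs, $a$ of them equal to $1$, becomes $1$ with probability $\psi_d(a)$, where $\psi_d(d-a)=1-\psi_d(a)$ and $\psi_d(a)\le q$ for $a<d/2$.
\end{enumerate}
We again realize updates with uniform random numbers. A gate is \textit{faulty} at a given step if its number lies outside $(q,1-q)$. Faults are independent and have probability $2q$. A gate with inputs that is not faulty takes the value of their majority.

\begin{proposition}\label{prop}
Consider either of two cases:
\begin{enumerate}
\item[(a)] unsigned circuits, $0<\alpha\le1/2$, and random patterns with $w\le M^{-\alpha}$;
\item[(b)] signed circuits, $\alpha=1$, and an arbitrary fixed pattern.
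\end{enumerate}
For $0<\varepsilon<\alpha$ there are constants $C$ and $q\in(0,\varepsilon)$ with the following property. For any $\psi$ obeying (N2) for $d\le C$, and all large $M$, there is a circuit with at most $C$ gates per group, at most $C$ inputs per gate, and one output gate in each group. With probability at least $1-\varepsilon$, at every time up to $\tau_0=\exp(M^{\alpha-\varepsilon})$, at most $\varepsilon M$ outputs differ from the bit of their group.

In case (a) the circuit is random, and the probability includes its choice. In case (b) it is deterministic. In neither case does its construction depend on the pattern or on the flip probabilities in (N1).
\end{proposition}

\begin{proof}[Proof of Theorems \ref{th_exc} and \ref{th_inh} from the proposition]
Apply it with $\varepsilon'=\varepsilon/10$. Represent each gate by one neuron. Replace each wire $j\to i$ by $g$ \textit{relay} neurons, placed in the group of $i$. Each relay has $j$ as its only input, with the sign of the wire, and excites $i$. Each source is excited by $g$ relays of its own, which lie in its group and have no inputs.

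Given the gate neurons at time $t$, the relays at time $t+1$ are independent, with means $\pm\tanh(\omega/T)$ in the $\pm1$ notation. For a gate that is not a source, the sum of its relays has variance at most $gC$. Its mean has the sign of the majority of the inputs, and absolute value at least $g\tanh(\omega/T)$. So for a large constant $g$, two steps of the network perform one step of (N2). The function $\psi$ is determined by $g$ and $\omega/T$.

The gate neurons at even times, and those at odd times, thus form two runs of the circuit. The first starts with no flips. In the second, a gate neuron in group $\mu$ takes its initial value in response to a field $\omega g\max\{d,1\}\xi_\mu$, so (N1) holds for large $g$. In case (a) we can fix a wiring for which the failure probabilities of the two runs add up to at most $2\varepsilon'$. In case (b) they do so for every pattern.

Give each output neuron $g$ further relays in its group. Fill the group up to $n=\lceil(C+gC^2+g)/\varepsilon'\rceil$ with neurons that read just these $g$ relays. Each filling neuron is right at time $0$. Except with probability $q$, it is right at time $1$, and at any time $t+2$ it equals the output at time $t$. The mean fraction of wrong neurons is therefore at most $\varepsilon'+2\varepsilon'+\varepsilon'+q\le\varepsilon/2$, at all times up to $\exp(M^{\alpha-\varepsilon'})$. This exceeds $\exp(N^{\alpha-\varepsilon})$ for large $M$. No neuron has more than $K=gC$ inputs.
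\end{proof}

The remaining subsections prove Proposition \ref{prop}.

\subsection*{Correcting errors without negation}

Let $R\equiv2\pmod4$ be a large constant and $\gamma>0$ a small one. For $m$ divisible by $R$, a \textit{stage} consists of an encoder and a decoder,
$$
f:\{0,1\}^m\to\{0,1\}^{m/R},\qquad F:\{0,1\}^m\times\{0,1\}^{m/R}\to\{0,1\}^m .
$$
We call the coordinates of $f$ \textit{cells}. The stage \textit{protects} $x$ if, for all $z$ and $z'$,
$$
\dist(z,x)\le6\gamma\ \text{ and }\ \dist(z',f(x))\le6\gamma
\quad\Longrightarrow\quad\dist(F(z,z'),x)\le\gamma/4 .
$$

For case (a), set
$$
b=R\lceil\ln^2R\rceil,\qquad\Lambda=\frac{2b\ln2}{R},\qquad\gamma=b^{-5}.
$$
Define $J_*$ by $(1-2^{-b})^{J_*}=1/2$, and let $J_-=\lfloor J_*\rfloor-1$ and $J_+=\lfloor J_*\rfloor+2$. Then $J_\pm=2^b\ln2+O(1)$, so $J_+\le0.7\cdot2^b$ for large $R$.

Given $\theta\in[0,1]$, each cell independently receives $J_+$ \textit{terms} with probability $\theta$, and $J_-$ otherwise. The terms are independent uniform $b$-subsets of $\{1,\dots,m\}$. Write $c(e)$ for the cell of term $e$. The encoder sets $f_c(x)=1$ when some term of $c$ is contained in $x$. For the decoder, let
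$$
\nu_j(z,z')=\#\big\{e:\ j\in e,\ \ e\setminus\{j\}\subseteq z,\ \ z'_{c(e)}=1\big\},
$$
and set $F_j=1$ when $\nu_j\ge3\Lambda/4$. We make an exception if $j$ lies in more than $16bJ_+/(R\gamma)$ terms. We then call $j$ \textit{overloaded} and set $F_j=0$. By counting incidences, at most $\gamma m/16$ positions are overloaded. Both $f$ and $F$ are monotone.

\begin{lemma}\label{lem_mono}
For large $R$ there is $c_0>0$ such that the following holds for all large $m$ and all $\theta$. Any given $x$ whose density $\rho$ satisfies $|\rho-1/2|\le b^{-2}$ is protected with probability at least $1-e^{-c_0m}$.
\end{lemma}

\begin{proof}
\textit{Without errors.} Call $j$ \textit{typical} if $\nu_j(x,f(x))\ge7\Lambda/8$ in the case $x_j=1$, or $\nu_j(x,f(x))\le5\Lambda/8$ in the case $x_j=0$.

The cells contribute independently to $\nu_j(x,f(x))$. As $m\to\infty$, a cell with $J$ terms has exactly one term containing $j$ with probability $(1+o(1))Jb/m$, and more than one with probability $O(m^{-2})$. The rest of that term lies in $x$ with probability $\rho^{b-1}+o(1)$. If it does and $x_j=1$, the cell is active. If it does and $x_j=0$, the cell is active with probability $1-(1-\rho^b)^{J-1}+o(1)$.

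Since $(2\rho)^b=1+O(1/b)$, the count is within $o(1)$ in total variation of a Poisson variable. Its mean is within one per cent of $\Lambda$ if $x_j=1$, and of $\Lambda/2$ if $x_j=0$. So $j$ is atypical with probability at most $e^{-\Omega(\Lambda)}+o(1)$. This is less than $\gamma/32$ for large $R$, because $\Lambda\ge\ln^2R$ and $\gamma\ge R^{-10}$. Rewiring one cell changes the number of atypical positions by at most $2bJ_+$. By the bounded differences inequality, that number is at most $\gamma m/16$, except with exponentially small probability.

\textit{Small sets share few terms.} Put $\sigma=8\gamma$. Let $U$ be a set of at most $\sigma m$ positions and $U'$ a set of at most $\sigma m/R$ cells. For a term $e$, let
$$
a(e)=|e\cap U|+\mathbf 1\{c(e)\in U'\}.
$$
Let $Q_e=a(e)$ if $a(e)\ge2$ and $e\subseteq x\cup U$, and $Q_e=0$ otherwise. Write $Q=\sum_eQ_e$. We condition on the number of terms in each cell. For large $m$,
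$$
\Prob\big(|e\cap U|=i,\ e\subseteq x\cup U\big)\le2\binom bi\sigma^i\rho^{b-i}\le4\cdot2^{-b}\,\frac{(3b\sigma)^i}{i!}.
$$
Put $u=\sigma^{-1/4}$ and $v=3b\sigma u\le1$. If $c(e)\notin U'$, summing over $i\ge2$ gives $\E u^{Q_e}\le1+4\cdot2^{-b}v^2$. If $c(e)\in U'$, summing over $i\ge1$ gives $\E u^{Q_e}\le1+8\cdot2^{-b}uv$. The terms are independent and each cell has at most $2^b$ of them. Hence, for large $R$,
$$
\ln\E u^Q\le4mv^2+8\sigma m\,uv\le60\,b^2\sigma^{3/2}m\le\sigma m .
$$
It follows that $\Prob(Q\ge12\sigma m)\le(e\sigma^3)^{\sigma m}$. There are at most $(e/\sigma)^{2\sigma m}$ pairs $(U,U')$. Except with probability $(e^3\sigma)^{\sigma m}$, therefore,
\begin{equation}
Q<96\gamma m\quad\text{for every such pair.}
\label{eq_Q}
\end{equation}

\textit{With errors.} Suppose both of these good events occur, and let $z,z'$ be as in the definition of protection. Let $E$ be the set where $z$ differs from $x$, and $U'$ the set where $z'$ differs from $f(x)$. Suppose that $V$ is a set of $\lceil\gamma m/8\rceil$ positions that are typical, not overloaded, and wrongly decoded. Take $U=E\cup V$, so that $|U|\le\sigma m$.

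For $j\in V$, the counts $\nu_j(z,z')$ and $\nu_j(x,f(x))$ differ by at least $\Lambda/8$. Let $e$ be a term counted in exactly one of them. Then $e\setminus\{j\}\subseteq x\cup E$. Moreover, either $e\setminus\{j\}$ meets $E$, or $c(e)\in U'$. So $e\subseteq x\cup U$ and $a(e)\ge2$, and hence $Q_e\ge|e\cap V|$. Summing gives $Q\ge|V|\Lambda/8\ge\Lambda\gamma m/64$, which contradicts Eq.~(\ref{eq_Q}) for large $R$. The number of wrongly decoded positions is thus at most $\gamma m/16+\gamma m/16+\gamma m/8=\gamma m/4$.
\end{proof}

For case (b) we use parity checks, following Refs.~\cite{SS,Spielman}. We need a standard consequence of the expansion of random regular graphs \cite[Ch.~8]{RU}. For fixed $d\ge3$ and $R$, all sufficiently small $\gamma$, and all large $m$ divisible by $R$, there is a simple bipartite graph with $m$ positions of degree $d$ and $m/R$ cells of degree $dR$, in which every set $U$ of at most $7\gamma m$ positions has at least $(d-2)|U|$ neighbours.

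Take $d=301$, and let $f_c(x)$ be the parity of $x$ on the neighbours of $c$. Each cell $c$ adjacent to $j$ votes for the sum, modulo $2$, of $z'_c$ and of $z$ on its other neighbours. Let $F_j$ be the majority of these votes.

\begin{lemma}\label{lem_par}
For large $m$, this stage protects every $x$.
\end{lemma}

\begin{proof}
Let $E$ and $U'$ be the error sets as above. Suppose $V$ is a set of $\lceil\gamma m/4\rceil$ wrongly decoded positions, and put $U=E\cup V$. More than half of the edges at each $j\in V$ lead to a cell that is in $U'$ or has at least two neighbours in $U$. By expansion, at most $4|U|$ edges from $U$ lead to cells with at least two neighbours in $U$. The other edges from $U$ lead to distinct cells, so at most $|U'|$ of them end in $U'$. Thus $301\gamma m/8\le28\gamma m+6\gamma m$, which is false.
\end{proof}

In both cases, every output of $f$ or $F$ is a threshold function of boundedly many ANDs, each of boundedly many inputs. In case (b) some of those inputs are negated, a parity being written as an OR of mutually exclusive ANDs. The condition ``at least $l$ of $d$ inputs are $1$'' is the majority of those inputs together with $|d-2l+1|$ constants. The constants are $1$ if $d-2l+1>0$, and $0$ otherwise. So $f$ and $F$ each take two layers of gates, provided that constants are available. These too must be obtained from the stimulus.

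\subsection*{Keeping time}

The circuit will consist of an odd number $B$ of independently wired \textit{units}, followed by a read-out. The constants are chosen in the order
$$
B;\qquad R\text{ and }\gamma;\qquad\beta;\qquad D;\qquad q,
$$
each sufficiently large or small given the earlier ones, with $\gamma\le\varepsilon/(40B)$. The constants $\beta$ and $D$ are introduced below, and $C_1,C_2$ will denote constants that depend only on $R$ and $\gamma$. Then $M\to\infty$.

Let $L$ be the largest integer with $(3b)^L\le M^\alpha/\ln^2M$ in case (a), and with $R^L\le M^{1-\varepsilon/4}$ in case (b). Reserve the last $2B$ groups. Let $M_0$ be the largest multiple of $2R^L$ not exceeding $M-2B$, and put
$$
M_\ell=M_0R^{-\ell},\qquad r_\ell=(R/2)^\ell,\qquad r=r_L .
$$
Every $M_\ell$ is even and every $r_\ell$ is odd, for $0\le\ell\le L$. Since $\ln(R/2)/\ln(3b)\to1$ as $R\to\infty$, for large $R$ we have in both cases
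\begin{equation}
r\ge M^{\alpha-\varepsilon/2},\qquad M_L\ge\tfrac12M^{\varepsilon/4},\qquad M_0=M-o(M),\qquad Lr=o(M).
\label{eq_sizes}
\end{equation}

\begin{lemma}\label{lem_samp}
For every $\beta>0$ there is an odd $D>40$ with the following property. For each odd $l$ there are sets $\Gamma_1,\dots,\Gamma_l\subseteq\{1,\dots,l\}$, each of size $\min\{D,l\}$, such that for every $z\in\{0,1\}^l$ the density of $z$ on $\Gamma_i$ differs from its overall density by less than $1/20$, for all but at most $\beta l$ indices $i$.
\end{lemma}

\begin{proof}
This standard sampling fact is trivial for $l\le D$. Otherwise choose the sets independently at random. By Hoeffding's inequality, each fails for a given $z$ with probability at most $2e^{-D/200}$. A union bound over $z$ and over sets of indices gives $4^l(2e^{-D/200})^{\beta l}$, which is less than $1$ for large $D$.
\end{proof}

We now describe one unit. Choose an even $D'$ with $D/5\le D'\le D/4$. The unit has two \textit{reference sets}, labelled $+$ and $-$, of $D'$ sources each. In case (a), each set lies in a reserved group of its own. We condition throughout on no reference source of any unit being flipped in (N1). This excludes an event of probability at most $2BD'q\le\varepsilon/4$. Let $\chi^+$ and $\chi^-$ be the initial values of the two sets.

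The \textit{clock} consists of populations $\Cl_a$ and $\Cb_a$ of $r$ gates each, for $-1\le a\le2L+8$. Gate $i$ of $\Cl_a$ reads the gates $\Gamma_i$ of $\Cl_{a-1}$, except that $\Cl_{-1}$ reads from $\Cl_0$. It also reads the reference set $+$ if $a\ge1$, and the set $-$ if $a\le0$. The populations $\Cb_a$ are wired in the same way among themselves, with the reference sets exchanged. At times $t\ge1$, the \textit{nominal values} of $(\Cl_a,\Cb_a)$ are
$$
(\chi^+,\chi^-)\quad\text{if }t\le a,\qquad\qquad(\chi^-,\chi^+)\quad\text{if }t>a .
$$

We need each population to start with density within $1/20$ of one half. In case (a), we place its gates in distinct unreserved groups. In case (b), we may start any gate from the complement of its group's bit. Indeed, by the symmetry of $\psi$, reversing the signs of all wires into and out of a gate amounts to complementing its value. We then place the gates of each population, bar one, in pairs that share a group and start from opposite values, with different pairs in different groups. We also put the two reference sets in one group, with opposite values, so that $\chi^+\ne\chi^-$ for every pattern. In either case, all populations start balanced with probability $1-o(1)$.

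Below we shall name $O(M)$ sets of gates, each of size at least $r$, beginning with the clock populations. We say that \textit{faults are sparse} if at most a fraction $4q$ of each named set is faulty at each step up to $\tau_0$. By Chernoff's bound and Eq.~(\ref{eq_sizes}), this fails with probability at most
$$
O(M)\,\tau_0\,e^{-2qr/3}=o(1).
$$

\begin{lemma}\label{lem_clock}
Suppose that the populations start balanced and faults are sparse. Then, whatever $\chi^\pm$ are, at most a fraction $\beta+4q$ of each population differs from its nominal value at each time $1\le t\le\tau_0$.
\end{lemma}

\begin{proof}
At time $0$, all but $\beta r$ of the samples $\Gamma_i$ have density within less than $1/10$ of one half. Their numbers of ones and zeros differ by less than $D/5\le D'$, so the reference set decides the majority. At later times the preceding population has, by induction, a fraction at most $1/4$ of errors. All but $\beta r$ samples then have a fraction less than $3/10$. Their margin exceeds $2D/5>D'$, so they decide the majority whatever the sources do. Faults add at most $4qr$ errors at each step.
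\end{proof}

\subsection*{Writing the pattern}

In this subsection and the next, we condition on $p$ in case (a), and on the reference values. We assume $(\chi^+,\chi^-)=(1,0)$.

The unit contains a feed-forward \textit{cascade} with layers $X^0,\dots,X^L$, where $X^\ell$ has $M_\ell$ gates. Gate $X^0_j$ copies a source in group $j$. For each $\ell<L$, take a stage $(f_\ell,F_\ell)$ with $m=M_\ell$. In case (a) the stages are chosen independently, with parameters $\theta_\ell$. A layer of ANDs followed by a layer of ORs applies $f_\ell$ to $X^\ell$, and the ORs form $X^{\ell+1}$. Let $x^\ell$ be the actual, noisy, value of $X^\ell$ at time
$$
t_\ell=2\ell+1 .
$$
Values of $X^\ell$ at other times will not matter. With probability $1-o(1)$, $x^0$ is within distance $4q$ of the first $M_0$ bits of the pattern.

Each constant input in the cascade is needed at only one time $t$, with $1\le t\le2\ell+2$ for stage $\ell$. We supply it by a private ternary tree with $t$ layers of majority gates. The gates of the first layer read three sources of the appropriate reference set. Since $2q+3(3q)^2\le3q$, the root is wrong at time $t$ with probability at most $3q$. These events are independent for different trees. The cascade has $O(\sum_\ell9^\ell M_\ell)=O(M)$ gates.

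\begin{lemma}\label{lem_casc}
With probability $1-o(1)$, and for a suitable choice of the $\theta_\ell$ in case (a), the following holds for every $\ell<L$: stage $\ell$ protects $x^\ell$, and $\dist(x^{\ell+1},f_\ell(x^\ell))\le\gamma$.
\end{lemma}

\begin{proof}
Call an AND or OR gate \textit{unreliable} if, at the step that matters, it is faulty or one of its constants is wrong. A cell has an unreliable gate with probability at most $C_1q\le\gamma/2$, independently of other cells. The second assertion follows from Hoeffding's inequality and Eq.~(\ref{eq_sizes}). In case (b), the first is Lemma \ref{lem_par}.

In case (a) we must control the density $\rho_\ell$ of $x^\ell$. Condition on $x^\ell$, and average over the wiring and noise of stage $\ell$, including its trees. The bits of $x^{\ell+1}$ are then independent and identically distributed. By symmetry their mean depends on $x^\ell$ only through its density, and it has the form
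$$
\phi(\rho)=\theta_\ell\,\phi_+(\rho)+(1-\theta_\ell)\,\phi_-(\rho),
$$
where $\phi_\pm$ refers to a cell with $J_\pm$ terms. The values $\phi_\pm(1/2)$ are within $C_1q+o(1)$ of $1-(1-2^{-b})^{J_\pm}$, and these two numbers lie strictly on either side of $1/2$. For small $q$ and large $M$ we can therefore choose $\theta_\ell$ so that $\phi(1/2)=1/2$ exactly. This choice depends on $\psi$, but not on $p$ or on (N1).

Next take $x\subseteq x'$, with densities $\rho\le\rho'$ within $b^{-2}$ of $1/2$. Evaluate one cell on both, with the same wiring and noise. The AND gate of a term $e$ can give different outputs only if $e$ meets $x'\setminus x$ and, in addition, either $e\subseteq x'$ or the gate is unreliable. Unreliability is independent of the choice of $e$. Hence
$$
|\phi(\rho')-\phi(\rho)|\le J_+\,b\,(\rho'-\rho)\,\big(\rho'^{\,b-1}+C_1q\big)\le2b\,(\rho'-\rho),
$$
because $J_+\rho'^{\,b-1}\le3/2$ and $q$ is small.

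Put $u_0=2M^{-\alpha}\ln M$. We show by induction that
\begin{equation}
|\rho_\ell-1/2|\le(3b)^\ell u_0 ,
\label{eq_rho}
\end{equation}
with failure probability at most $2e^{-2\ln^2M}$ at each level. By the choice of $L$, the right-hand side is at most $2/\ln M\le b^{-2}$. The bits of $x^0$ are independent. Their means are within $w/2$ of $1/2$, since both the initial flips and the copying errors are symmetric. So Hoeffding's inequality gives Eq.~(\ref{eq_rho}) for $\ell=0$. For the inductive step it gives
\begin{align*}
|\rho_{\ell+1}-1/2|&\le2b\,|\rho_\ell-1/2|+M_{\ell+1}^{-1/2}\ln M\\
&\le\big[2b(3b)^\ell+b^{\ell+1}\big]u_0\le(3b)^{\ell+1}u_0 .
\end{align*}
Here we used $\alpha\le1/2$ and $R\le b$. Finally, the wiring of stage $\ell$ is independent of $x^\ell$, so Lemma \ref{lem_mono} applies at every level. The sum of the $O(\ln M)$ failure probabilities is $o(1)$.
\end{proof}

\subsection*{Holding the pattern}

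Level $\ell$ of the unit consists of \textit{sites} $(j,i)$, with $j\le M_\ell$ and $i\le r_\ell$. The sites with a given $j$ form a \textit{module}, whose job is to hold $x^\ell_j$. Those with a given $i$ form a \textit{row}. Each site contains the following gates, where an arrow indicates what is computed in one step:
\begin{align*}
Y_1&\leftarrow X^\ell_j,\qquad Y_{a+1}\leftarrow Y_a&&(1\le a\le6),\\
W_a&\leftarrow Y_a\wedge\Cl_{t_\ell+a}\wedge\Cb_{t_\ell+a-1}&&(1\le a\le7),\\
G&\leftarrow H\wedge\Cb_{t_\ell+7},\\
Z&\leftarrow W_1\vee\dots\vee W_7\vee G,\\
\tilde Z&\leftarrow\text{majority of $Z$ over the sites $(j,i')$, $i'\in\Gamma_i$}.
\end{align*}
The sets $\Gamma_i$ are those of Lemma \ref{lem_samp} for $l=r_\ell$, and the name of a clock population stands for one of its gates. It remains to define $H$. For $\ell<L$, it is the output of two layers of gates, private to the site, that compute coordinate $j$ of $F_\ell(z,z')$. Here $z$ and $z'$ are the values of $\tilde Z$ in row $i$ of levels $\ell$ and $\ell+1$. For $\ell=L$, it is the site's own $\tilde Z$, passed through two copying steps. Constants $0$ and $1$ are taken from $\Cl_0$ and $\Cb_0$.

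A site has at most $C_2$ gates and needs at most $C_2$ clock gates. The levels therefore contain $O(\sum_\ell M_\ell r_\ell)=O(M)$ gates in all. Number the sites of each level consecutively, one module after another. Let site number $l$ use only clock gates with indices among $l+1,\dots,l+C_2$, modulo $r$. We add each level, and each module of level $L$, to the named sets. Each of them contains at least $r$ sites.

Call a site \textit{disturbed} at a step if one of its gates is faulty, or reads a clock gate that differs from its nominal value. A level uses $17$ clock populations. Any one clock gate is read by at most a fraction $2C_2/r$ of the sites of a level, or of a module of level $L$. Under the hypotheses of Lemma \ref{lem_clock}, the fraction of disturbed sites in each of these sets, at each step after the first, is thus at most
$$
\zeta=34\,C_2\,(\beta+5q).
$$
We choose $\beta$ and $q$ so small that
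\begin{equation}
R(\beta+\zeta)/\gamma+9\zeta\le\gamma/2 .
\label{eq_small}
\end{equation}

\begin{lemma}\label{lem_hold}
Assume the hypotheses of Lemma \ref{lem_clock} and the conclusion of Lemma \ref{lem_casc}. For every $\ell\le L$ and $t_\ell+3\le t\le\tau_0$, the value of $Z$ at time $t$ differs from $x^\ell_j$ on at most a fraction $\gamma$ of the sites $(j,i)$ of level $\ell$. For $\ell=L$ this holds within each module.
\end{lemma}

\begin{proof}
At a site that is undisturbed in the step from $t$ to $t+1$, with $t\ge1$,
$$
W_a(t+1)=Y_a(t)\,\mathbf 1\{t=t_\ell+a\},\qquad G(t+1)=H(t)\,\mathbf 1\{t>t_\ell+7\}.
$$
A site that is undisturbed during the nine steps after $t_\ell$ has $Y_a(t_\ell+a)=x^\ell_j$. It therefore has $Z(t)=x^\ell_j$ for $t_\ell+3\le t\le t_\ell+9$, whatever its initial state. As $9\zeta\le\gamma$, the claim holds at these times.

We continue by induction on $t$, for all levels together. Let $t\ge t_\ell+10$. Then $Z(t)=H(t-2)$ at sites undisturbed in the last two steps. In turn, $H(t-2)$ is computed from the values $\tilde Z(t-4)$, and these from the values $Z(t-5)$. Since $t-5\ge t_{\ell+1}+3$, the claim is available at time $t-5$ for level $\ell$ and, if $\ell<L$, for level $\ell+1$.

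If $\ell=L$, each module has a fraction at most $\gamma\le1/4$ of errors at time $t-5$. By Lemma \ref{lem_samp}, all but a fraction $\beta$ of its majorities are right. Allowing for five steps of disturbances, its fraction of errors at time $t$ is at most $\beta+5\zeta\le\gamma$.

If $\ell<L$, call a module \textit{lost} if more than a quarter of its values $Z(t-5)$ are wrong. On each of the levels $\ell$ and $\ell+1$, at most a fraction $4\gamma$ of the modules are lost. Call a wrong value of $\tilde Z(t-4)$ \textit{stray} if its module is not lost. By Lemma \ref{lem_samp}, stray errors occupy at most a fraction $\beta+\zeta$ of the sites of either level. So on either level, at most a fraction $(\beta+\zeta)/\gamma$ of the rows have stray errors on more than a fraction $\gamma$ of their sites.

Recall that $r_{\ell+1}=(R/2)r_\ell$. For all but a fraction $R(\beta+\zeta)/\gamma$ of the indices $i\le r_\ell$, the rows $z$ and $z'$ with index $i$ therefore satisfy
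$$
\dist(z,x^\ell)\le5\gamma,\qquad\dist(z',x^{\ell+1})\le5\gamma .
$$
For such $i$, Lemma \ref{lem_casc} gives $\dist(z',f_\ell(x^\ell))\le6\gamma$, and then $\dist(F_\ell(z,z'),x^\ell)\le\gamma/4$. Four more steps lead to $Z(t)$. By Eq.~(\ref{eq_small}), its fraction of errors is at most
\[
\gamma/4+R(\beta+\zeta)/\gamma+4\zeta\le\gamma .\qedhere
\]
\end{proof}

\subsection*{Reading it out}

\begin{proof}[Proof of Proposition \ref{prop}]
Level $0$ has one gate $Z$ for each $j\le M_0$. If $(\chi^+,\chi^-)=(1,0)$, then with probability $1-o(1)$ these gates are within distance $\gamma+4q$ of the pattern at all times $4\le t\le\tau_0$. The same holds if $(\chi^+,\chi^-)=(0,1)$. Indeed, by the symmetry of $\psi$, complementing every gate gives a run with references $(1,0)$ and the complementary pattern, whose coding level in case (a) is $1-p$.

In case (a) we must also deal with units that have $\chi^+=\chi^-$. For each unit and each $j\le M_0$, add a \textit{vote} gate. It takes the majority of the gate $Z$ of index $j$ on level $0$, and of the gates of index $j$ modulo $r$ in $\Cl_0$ and $\Cb_0$. We include this layer of $M_0$ gates, and each layer added below, among the named sets. By Lemma \ref{lem_clock}, at each time $5\le t\le\tau_0$, all but a fraction $2\gamma$ of the votes of a unit behave as follows. If $\chi^+\ne\chi^-$, the vote is bit $j$ of the pattern. If $\chi^+=\chi^-$, it is their common value.

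Let $O_j$ be a gate in group $j$ that takes the majority of the $B$ votes. Let $B_{11}$ and $B_{00}$ count the units with references $(1,1)$ and $(0,0)$, and $B_{\ne}$ the others. In case (a), the reference bits are independent given $p$, and $p=1/2+o(1)$. So for large $B$,
$$
B_{\ne}>|B_{11}-B_{00}|
$$
with probability at least $1-\varepsilon/2$. In case (b) this always holds. On this event, at each time $6\le t\le\tau_0$, the gate $O_j$ equals bit $j$ for all but a fraction $2B\gamma+4q\le3B\gamma$ of the indices $j$.

The gates $O_j$ also start from the right values, up to the flips in (N1). Only times $1$ to $5$ remain. Attach to $O_j$ a line of ten copying gates, and let the output be the majority of these and $O_j$, with all of these gates in group $j$. Each of the eleven inputs carries either an initial value from group $j$ or a value taken by $O_j$. At most five carry values from times $1$ to $5$. With probability $1-o(1)$, at most a fraction $4q$ of each layer is flipped initially. So at every time $0\le t\le\tau_0$, the fraction of wrong outputs among the first $M_0$ groups is at most $33B\gamma+300q$. The other $o(M)$ groups are given a source as their output. Since $\gamma\le\varepsilon/(40B)$, at most $\varepsilon M$ outputs are wrong for small $q$ and large $M$. The total failure probability is at most $\varepsilon/2+\varepsilon/4+o(1)\le\varepsilon$.

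Finally, the circuit has $O(M)$ gates, each with a bounded number of inputs, and neither bound depends on $q$ or $\psi$. The placements we have prescribed put a bounded number of gates in each group. The initial values of the remaining gates were never used, so we spread these gates evenly among the groups. This gives the constant $C$.
\end{proof}

\end{document}
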